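# Preselection Bandits with Correlated Arms: From $\sqrt T$ to $T^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Preselection Bandit problem, a learner offers $l$ of $n$ arms and earns the unobserved utility of the arm that a user picks. For a Plackett-Luce user, the regret over $T$ rounds is of order $\sqrt{nT}$ up to a logarithm, and the nested logit model has been suggested as a possible extension. We prove that the rate does not extend: one possibly correlated pair of arms already forces regret $\Omega(T^{2/3})$. We classify all nest structures with a nontrivial nest, showing that the minimax regret is either $\Theta(T^{2/3})$ or $\Theta(T)$. For three or more nests of bounded size and correlation parameters at most $\rho$, we determine it up to logarithmic factors as
$$\sqrt{nT}+\min\{\rho T,\ (1+\rho n)^{1/3}T^{2/3}\}.$$

## 1 Introduction

Bengs and Hüllermeier (2020) introduced the Preselection Bandit (Pre-Bandit) problem. An agent repeatedly offers a subset of arms to an imprecise selector and wants the chosen arm to have high utility. In the *restricted* variant, every subset has exactly $l$ arms. For a selector following the Plackett-Luce (PL) model, they gave a regret lower bound of order $\sqrt{nT}$ and an upper bound of order $\sqrt{nT\log T}$. They asked how far the PL assumption can be relaxed, and named the nested logit model as an extension that seemed feasible.

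We show that two features of their problem obstruct this extension. First, a good preselection may contain *decoys*, which are poor arms that are harmless because they are rarely chosen. Whether a decoy is better than a runner-up depends on the values of the utilities, so knowing their order is not enough. Second, utilities are never observed. Under the PL model, the choices from a subset reveal the utility ratios within it. Under the nested logit model they do not, because correlated arms take probability from each other and so look worse than they are. To find out, the agent has to separate these arms, and every subset that does so may be suboptimal.

We obtain three results.

- **Classification.** As soon as some nest has two arms, the minimax regret is $\Theta(T^{2/3})$ or $\Theta(T)$. An explicit condition on $l$ and the nest sizes decides which (Theorems 4.1 and 5.2).
- **Tight rate.** For nests of bounded size, we find the joint dependence on $n$, $l$, $T$ and $\rho$ up to logarithmic factors (Theorems 4.2 and 5.1). In particular, the rate $\sqrt{nT}$ survives only while $\rho$ is at most about $\sqrt{n/T}$.
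- **No adaptivity.** For fixed $n$ and $\rho>0$, an algorithm with regret $O(\sqrt{T\log T})$ under the PL model has regret $\Omega(T^{3/4}/\log^{1/4}T)$ under the nested logit model (Theorem 4.2).

Section 2 reviews related work, and Section 3 sets up the model. Section 4 gives an example and the lower bounds, Section 5 gives the algorithms, and Section 6 concludes. The proofs are in the supplementary material.

## 2 Related Work

The closest work is Bengs and Hüllermeier (2020), from which we take the problem, the regret and the observation that optimal subsets may contain decoys. El Mesaoudi-Paul et al. (2020) study a contextual version, and Saha and Gopalan (2019) study subset choices with a regret based on average scores. Both assume the PL model. For adversarial rewards with winner feedback, Cesa-Bianchi and Papini (2026) obtain lower bounds from instances with equal feedback and different optimal actions. Our linear lower bounds have the same form, whereas our $T^{2/3}$ bounds concern models whose utilities are identifiable.

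Dynamic assortment selection under the nested logit model admits regret $\tilde O(\sqrt{nT})$ in its leading term (Chen et al., 2021). There the subset size is free, the reward is observed, and the correlation parameters never need to be estimated. In our problem, the cost of estimating them determines the rate.

The nested logit model is due to McFadden (1978), and we use it in the form given by Berry (1994). Yu et al. (2026) design experiments that identify unknown nests. Their lower bound on the number of experiments uses the fact that two nested items, when offered together, can be imitated by independent ones. This fact is also the starting point of our constructions. Their work does not concern regret.

The exponent $2/3$ is familiar from partial monitoring, where it arises when near-optimal actions are insufficiently informative (Cesa-Bianchi et al., 2006; Bartók et al., 2014). Cesa-Bianchi et al. (2025) find it for taxation with unobserved welfare. We use the standard testing argument of this literature. Our contributions are the preselection instances to which it applies, the classification, and the tight rate. Our algorithm borrows acceptance and rejection of arms from Bubeck et al. (2013) and the linearization of a ratio objective from assortment optimization (Rusmevichientong et al., 2010).

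## 3 Preliminaries

### 3.1 Basic Setting and Notation

Let $\mathbb A_l$ be the family of $l$-subsets of $[n]$, where $2\le l\le n-1$. Arm $i$ has utility $v_i$ and score $\theta_i=v_i^\gamma$, where the degree of preciseness $\gamma>0$ is known. The scores lie in $[\theta_{\min},1]$, and the largest equals $1$. We assume $0<\theta_{\min}\le 1/16$.

The arms are divided into *nests* by a known partition $\mathcal N$, and $s$ is an upper bound on the nest sizes. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, these and the constants in $O(\cdot)$ and $\asymp$ depend only on $\gamma$, $\theta_{\min}$ and $s$.

### 3.2 The Nested Logit Model

Each nest $N$ has an unknown correlation parameter $\alpha_N\in[0,\rho]$, where $\rho\in[0,1/2]$ is known. For $i\in S\cap N$, define the *share* and the *effective score* of $i$ by
$$\sigma_i(S)=\frac{\theta_i^{1/(1-\alpha_N)}}{\sum_{j\in S\cap N}\theta_j^{1/(1-\alpha_N)}},\qquad w_i(S)=\theta_i\,\sigma_i(S)^{\alpha_N}.\tag{1}$$
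When offered $S$, the selector picks $i$ with probability
$$q_i(S)=\frac{w_i(S)}{w(S)},\qquad w(S)=\sum_{j\in S}w_j(S).$$

Equivalently, the selector maximizes $\gamma\log v_i+\xi_i$, where the $\xi_i$ are standard Gumbel variables with McFadden's joint law. They are independent across nests and have correlation $1-(1-\alpha_N)^2$ within $N$. Thus $v$ and $\gamma$ have the same meaning as in the PL model, which is the case $\alpha\equiv0$.

Shares are observable, since $\sigma_i(S)=q_i(S)/\sum_{j\in S\cap N}q_j(S)$. From $\sigma_i(S)\ge\theta_{\min}^2/s$ we get
$$w_i(S)\asymp1,\qquad q_i(S)\asymp1/l,\qquad w_i(S)=\theta_i+O(\alpha_N).\tag{2}$$
Moreover, $w_i(S)$ is a $C$-Lipschitz function of $\alpha_N$ and the scores in $N$.

## 4 The Nested Pre-Bandit Problem

### 4.1 Regret Definition

In round $t$, the agent offers $S_t\in\mathbb A_l$ and sees only which arm is picked. Following Bengs and Hüllermeier, let
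$$U(S)=\sum_{i\in S}v_i\,q_i(S),\qquad r(S)=U(S^*)-U(S),$$
where $S^*$ maximizes $U$ over $\mathbb A_l$. The regret of an algorithm on an instance $(\theta,\alpha)$ is $\mathbb E\sum_{t\le T}r(S_t)$. The minimax regret $\mathcal R^*(T)$ is the infimum over algorithms of the supremum over instances.

### 4.2 Runner-up or Decoy

For $\lambda\in[0,1]$, put
$$F_\lambda(S)=\sum_{i\in S}w_i(S)(\lambda-v_i)=w(S)\big(\lambda-U(S)\big),\qquad g_\lambda(x)=x(\lambda-x^{1/\gamma}).$$
If $\lambda=U(S^*)$, then $r(S)\asymp F_\lambda(S)/l$. An exchange of two arms affects at most two nests, so (2) gives, for $j\in S$ and $i\notin S$,
$$F_\lambda\big((S\setminus\{j\})\cup\{i\}\big)-F_\lambda(S)=g_\lambda(\theta_i)-g_\lambda(\theta_j)+O(\rho).\tag{3}$$
The function $g_\lambda$ is concave and vanishes at $0$. Hence the arms that do the least harm are the very good ones and the very poor ones.

**Example 1.** Let $\gamma=1$, $l=3$ and $\mathcal N=\{\{1,2\},\{3\},\{4\}\}$. The table shows $U(S)$ for two instances, with the optimum in bold.

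| $\alpha_{\{1,2\}}$ | $v$ | $\{1,2,3\}$ | $\{1,2,4\}$ | $\{1,3,4\}$, $\{2,3,4\}$ |
|---|---|---|---|---|
| $0$ | $(1,\,1,\,0.8,\,0.2)$ | **0.943** | 0.927 | 0.840 |
| $1/2$ | $(1,\,1,\,0.8/\sqrt2,\,0.2/\sqrt2)$ | 0.876 | **0.922** | 0.785 |

The first instance calls for the runner-up and the second for the decoy. Yet whenever arms 1 and 2 are both offered, the effective scores are proportional to $(1,1,0.8,0.2)$ in both instances. The only subsets that distinguish the instances are suboptimal in both.

### 4.3 Lower Bounds

Call $(\mathcal N,l)$ *degenerate* if there is only one nest, or if $l\ge3$ and there are exactly two nests whose sizes satisfy
$$\min\{n_1,\ n_2,\ l-1,\ n-l+1\}\le2.\tag{4}$$

**Theorem 4.1** (Arbitrary partitions). *Let $\rho>0$, and suppose that some nest has at least two arms. Then $\mathcal R^*(T)=\Omega(T^{2/3})$. If $(\mathcal N,l)$ is degenerate, then $\mathcal R^*(T)=\Omega(T)$. The constants may depend on everything except $T$.*

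**Theorem 4.2** (Bounded nests). *Suppose that there are at least three nests, each with between $2$ and $s$ arms. Let $3\le l\le n/4$ and $T\ge n$.*

*(i) The minimax regret satisfies*
$$\mathcal R^*(T)\ge c\Big(\sqrt{nT}+\min\{\rho T,\ (1+\rho n)^{1/3}T^{2/3}\}\Big).$$

*(ii) An algorithm with regret at most $R_0$ on every PL instance has regret at least $c\,T\min\{\rho,R_0^{-1/2}\}$ on some nested logit instance.*

*Remark 1.* The two summands in $1+\rho n$ have different causes. The first comes from the dilemma in Example 1. There the agent must learn a single number, and exploring has constant cost however small $\rho$ is. The second arises because correlated decoys suppress each other and are therefore best used in pairs. Among order $n$ pairs that look alike, the agent can find the best ones only by separating them, at a cost proportional to $\rho$.

*Remark 2* (Flexible preselection). If the subset size is free, the regret remains $O(\sqrt{nT})$. A best arm beats arm $i$ in a duel with probability at least $1/2+(1-\theta_i)/4$. The regret of $\{i,j\}$ is at most $(1-v_i)+(1-v_j)$, and hence at most a constant times the usual dueling regret. The algorithm of Saha and Gaillard (2022) has dueling regret $O(\sqrt{nT})$, and it applies if self-duels are offered as singletons.

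## 5 Algorithms

### 5.1 The ECC Algorithm

In this subsection, there are at least three nests and $l\ge3$. The *Eliminate-Calibrate-Commit* (ECC) algorithm first treats the selector as a PL selector for as long as the resulting bias is harmless. It then estimates the correlations that still matter.

**Candidates.** ECC maintains a set $K$ of accepted arms and a set $A$ of active arms. Write
$$\mathcal S=\{S\in\mathbb A_l:K\subseteq S\subseteq K\cup A\},\qquad k=l-|K|,\qquad h=\min\{k,|A|-k\}.$$
The *reference arm* $o$ is an arm of $K$ if $K\neq\emptyset$, and an arm of $A$ otherwise. A *cover* is a smallest collection of members of $\mathcal S$ that all contain $o$ and whose union is $K\cup A$. It has $O(|A|/k)$ members.

Let $L=\log T$. To *probe* $S$ at accuracy $\varepsilon$ is to offer it $\lceil C_0lL/\varepsilon^2\rceil$ times and record the choice frequencies $\hat q_i(S)$.

**Experiments.** An *experiment* for a batch of nests $N_1,\dots,N_b$ is given by a set $V$ of $l+b$ arms that contains

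- two arms $i_t,i_t'$ of each $N_t$,
- an arm $j$ of a further nest, and
- a set $J$ of $b$ arms from none of these $b+1$ nests.

Its two subsets are $S'=V\setminus\{i_1',\dots,i_b'\}$ and $S''=V\setminus J$. Since $w_j(S')=w_j(S'')$, equation (1) gives, with $i=i_t$,
$$\alpha_{N_t}=\frac{\log\big(q_i(S')/q_j(S')\big)-\log\big(q_i(S'')/q_j(S'')\big)}{\log\sigma_i(S')-\log\sigma_i(S'')}.\tag{5}$$
The denominator equals $-\log(1-\sigma_{i_t'}(S''))\ge c$.

The right side of (5) is a function of a vector $x\in\mathbb R^6$, which lists $l$ times the probabilities of $i$, of $j$ and of the nest $N_t$ under $S'$ and under $S''$. By (2), $x$ lies in a compact set that depends only on $\theta_{\min}$ and $s$, and near which this function is smooth. Multiplying by a smooth cutoff gives a function $\Psi:\mathbb R^6\to\mathbb R$ with $\Psi(x)=\alpha_{N_t}$ that is bounded together with its first two derivatives. The experiment returns $\hat\alpha_{N_t}=\Psi(\hat x)$, where $\hat x$ is computed from the observed frequencies.

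A nest is *relevant* if some member of $\mathcal S$ contains two of its arms. A relevant nest that does not contain $o$ is *open* if it meets $A$, and *closed* otherwise.

**Algorithm 1 (ECC).** Start with $K=\emptyset$ and $A=[n]$, and put
$$\varepsilon_*=\max\{\rho,\sqrt{nL/T}\},\qquad \eta=\big((1+\rho n)L/T\big)^{1/3}.$$
Stop after $T$ rounds. If $h=0$ at any point, offer the only member of $\mathcal S$ from then on.

1. For $\varepsilon=\frac12,\frac14,\dots$, as long as $\varepsilon\ge\varepsilon_*$:
   - Probe a cover at accuracy $\varepsilon$. For $i\in K\cup A$, let $\hat\theta_i=\hat q_i/\hat q_o$ in a probed subset containing $i$.
   - Let $\hat\lambda=\max_{S\in\mathcal S}\sum_{i\in S}\hat\theta_i^{1+1/\gamma}/\sum_{i\in S}\hat\theta_i$ and $\hat g_i=g_{\hat\lambda}(\hat\theta_i)$.
   - Let $\tau$ be the $k$th smallest $\hat g_i$ over $A$. Move the active arms with $\hat g_i<\tau-C_1\varepsilon$ to $K$, and discard those with $\hat g_i>\tau+C_1\varepsilon$.
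2. If $\eta\ge\rho$, offer any member of $\mathcal S$ from now on.
3. Run experiments for all open nests, and for the nest of $o$ if it is relevant. Probe their subsets at accuracy $\eta$, and project the estimates onto $[0,\rho]$. Then probe a cover at accuracy $\eta$.
4. Run experiments for the closed nests, offering each subset only $m=\lceil(1+\rho n)/\eta^2\rceil$ times.
5. Offer a member of $\mathcal S$ with the largest estimated utility $\hat U$ from now on.

Section B.1 specifies the batches and the estimate $\hat U$. The correlations of the closed nests affect the utilities in $\mathcal S$ only through a single sum. Step 4 is long enough to estimate this sum, although it may be too short to estimate any one correlation accurately.

**Theorem 5.1.** *Suppose that there are at least three nests, each with at most $s$ arms. Let $3\le l\le n-1$ and $T\ge n$. For suitable constants $C_0,C_1$, the regret of ECC on every instance is at most*
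$$C\Big(\sqrt{nT\log T}+\min\big\{\rho T,\ ((1+\rho n)\log T)^{1/3}T^{2/3}\big\}\Big).$$

*Remark 3.* This matches Theorem 4.2(i) up to logarithmic factors. The regret is of order $\sqrt{nT}$ until $T\approx n/\rho^2$. If $\rho\ge1/n$, it then becomes $(\rho n)^{1/3}T^{2/3}$. If $\rho<1/n$, it grows linearly as $\rho T$ until $T\approx\rho^{-3}$, and as $T^{2/3}$ afterwards.

### 5.2 Arbitrary Partitions

A simpler algorithm suffices if only the dependence on $T$ matters. Offer every subset $\lceil T^{2/3}\rceil$ times. Then find an instance whose choice probabilities are closest to the observed frequencies in the maximum norm, and commit to an optimal subset of that instance.

**Theorem 5.2.** *If $(\mathcal N,l)$ is not degenerate, this algorithm has regret $O(T^{2/3})$ uniformly over instances. The constant may depend on everything except $T$.*

Since the regret never exceeds $T$, both bounds in Theorem 4.1 are tight.

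## 6 Conclusion

The $\sqrt T$ rate for restricted preselection extends to no nested logit model with a nontrivial nest and unknown correlation. We have determined the exponent that replaces it for every partition, and the full rate for bounded nests.

Logarithmic factors separate Theorems 4.2 and 5.1, and we have not determined the dependence on $\gamma$, $\theta_{\min}$ or $s$. Large nests look particularly interesting, because removing one arm from a large nest reveals little about its correlation. Our lower bounds also hold when the partition is unknown, but upper bounds for that case remain open.

---

# Supplementary Material

## A Proofs of Theorems 4.1 and 4.2

We allow instances with scores in $[1/8,2]$ and largest score at least $1$. Dividing by the largest score makes such an instance admissible. It preserves the choice probabilities and multiplies the regret by a factor in $[2^{-1/\gamma},1]$. Throughout this section,
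$$d=1/8,\qquad z=1/5,\qquad \lambda_0=8^{-1/(5\gamma)}.$$

**Lemma A.1.** *Let $\lambda\in[\lambda_0,1]$. Then $\lambda-z^{1/\gamma}\ge c$, $g_\lambda(d)\ge c$, $g_\lambda(1)\le0$, and $g_\lambda'\ge c$ on $[d,z]$. There is an $a\in(z,1)$ with $g_\lambda(a)=g_\lambda(d)$.*

*Moreover, $U(S)\ge\lambda_0$ if all scores in $S$ are at least $d$ and the arms of score $1$ have total probability at least $4/5$.*

*Proof.* For $x\le z$ we have $(1+1/\gamma)x^{1/\gamma}\le(e/5)^{1/\gamma}$, and $e/5<8^{-1/5}$. Since $g_\lambda'(x)=\lambda-(1+1/\gamma)x^{1/\gamma}$ and $g_\lambda(1)=\lambda-1$, the inequalities follow. The point $a$ exists because $g_\lambda(z)>g_\lambda(d)>g_\lambda(1)$. Finally, $U(S)\ge\frac45+\frac15d^{1/\gamma}\ge\lambda_0$ by the AM-GM inequality. ∎

**Lemma A.2.** *Consider two instances, and mark the quantities of the second by primes.*

*(i) For every $S$,*
$$\mathrm{KL}(q(S),q'(S))\le\frac Cl\sum_{i\in S}\log^2\frac{w_i'(S)}{w_i(S)}.$$

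*(ii) Suppose that $r(S)+r'(S)\ge c\varepsilon$ and $\mathrm{KL}(q(S),q'(S))\le C\varepsilon^2r(S)$ for all $S$. If an algorithm has regret $R\le1/(2C\varepsilon^2)$ on the first instance, then its two regrets satisfy $R+R'\ge c\varepsilon T/2$.*

*Proof.* (i) Put $u_i=\log(w_i'/w_i)$, which is bounded by (2). The divergence equals $\log\sum_iq_ie^{u_i}-\sum_iq_iu_i$. This is at most $\sum_iq_i(e^{u_i}-1-u_i)$, and $q_i\le C/l$.

(ii) By the chain rule, the divergence between the two laws of the history is at most $C\varepsilon^2R\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence
$$R+R'\ge c\varepsilon\sum_{t\le T}\sum_S\min\{\mathbb P(S_t=S),\mathbb P'(S_t=S)\}\ge c\varepsilon T/2.\qquad∎$$

The next two lemmas contain the main constructions.

**Lemma A.3** (Runner-up or decoy). *Let $\mathcal M$ be a family of $k\ge1$ nests, each of size at least two. Suppose that at least $2k$ arms lie outside these nests and that $3k\le l\le n-k$. Then the conclusion of Theorem 4.2(ii) holds, with a constant that also depends on an upper bound for $l/k$.*

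*Proof.* Choose disjoint sets $H$ and $D$, each of $k$ arms, outside the nests of $\mathcal M$. Choose a set $B$ of $l-k$ further arms with $j_N:=|B\cap N|\ge2$ for all $N\in\mathcal M$. This is possible because $2k\le l-k\le n-2k$. Let $Z$ consist of the remaining arms.

For $0<\varepsilon\le\rho$ smaller than a suitable constant, put
$$\delta=\frac12\sum_{N\in\mathcal M}j_N\big(j_N^{\varepsilon/\gamma}-1\big)\asymp k\varepsilon,\qquad \lambda=\frac{l-k+kd^{1+1/\gamma}+\delta}{l-k+kd}.$$
Then $\lambda\le1$ because $\varepsilon$ is small, and $\lambda\ge\lambda_0$ by the last part of Lemma A.1. Take $a$ from that lemma, and write $g=g_\lambda$ and $F=F_\lambda$. We compare two instances.

- The first is the PL instance with scores $1,a,d,z$ on $B,H,D,Z$, respectively.
- The second differs only in the nests $N\in\mathcal M$. There, $\alpha_N=\varepsilon$ and the arms of $B\cap N$ have score $j_N^\varepsilon$.

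Let $y=|B\setminus S|+|S\cap Z|$. If $N\in\mathcal M$ and $S\cap N=B\cap N$, the arms of $S\cap N$ have effective score $1$ in both instances. At most $y$ nests of $\mathcal M$ violate this condition. In those nests, effective scores and utilities change by $O(\varepsilon)$. Therefore
$$\mathrm{KL}(q(S),q'(S))\le C\varepsilon^2y/l,\tag{6}$$
$$w'(S)=w(S)+O(\varepsilon y),\qquad F'(S)=F(S)-2\delta+O(\varepsilon y).\tag{7}$$
Since $F(B\cup D)=\delta$ and $g(a)=g(d)$, we also have
$$F(S)=\delta+\big(g(d)-g(1)\big)|B\setminus S|+\big(g(z)-g(d)\big)|S\cap Z|\ge\delta+cy.$$
In particular, $F'(S)\ge-\delta$ for small $\varepsilon$.

Put $w_+=w(B\cup H)$ and $w_-=w(B\cup D)$. Then $w_+-w_-\ge k(z-d)$, and $w(S)\le w_+$ for all $S$. Moreover,
$$U(B\cup H)=\lambda-\delta/w_+,\qquad U'(B\cup D)=\lambda+\delta/w_-.$$
It follows that $r(S)\ge F(S)/w(S)-\delta/w_+\ge cy/l$. So the divergence in (6) is at most $C\varepsilon^2r(S)$. Furthermore, by (7),
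$$\begin{aligned}r(S)+r'(S)&\ge\delta\Big(\frac1{w_-}-\frac1{w_+}\Big)+\frac{\delta+cy}{w(S)}-\frac{\delta}{w'(S)}\\&\ge c\varepsilon+\frac{cy}l-\frac{C\varepsilon^2y}l\ \ge\ c\varepsilon .\end{aligned}$$
Now apply Lemma A.2(ii), taking for $\varepsilon$ a small constant multiple of $\min\{\rho,R_0^{-1/2}\}$. ∎

**Lemma A.4** (Pairs of decoys). *Under the assumptions of Theorem 4.2, if $\rho>0$ and $n\ge32s$, then*
$$\mathcal R^*(T)\ge c\min\{\rho T,\ (\rho n)^{1/3}T^{2/3}\}.$$

*Proof.* **The instances.** Let $k=\lceil l/(32s)\rceil$ and $M=\lfloor n/(2ks)\rfloor$. Since $k\le\max\{1,l/(16s)\}$, we have $3k\le l$, $M\ge16$ and $kM\asymp n$. Choose distinct nests $N_{uj}$ for $u\in[k]$ and $j\in[M]$, and mark two *twin* arms in each. These nests contain at most $n/2$ arms, so we can choose a set $B$ of $l-2k$ arms outside them.

Let $\alpha=c_0\rho$ for a small constant $c_0\le1/2$, and let $0<\varepsilon\le\alpha$. For $\omega\in\{0,\dots,M\}^k$, call $N_{uj}$ *special* if $\omega_u=j$ and *ordinary* otherwise. The instance $\omega$ is defined as follows.

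- Ordinary nests have $\alpha_N=\alpha$, special nests have $\alpha_N=\alpha+\varepsilon$, and the nests not chosen have $\alpha_N=0$.
- The twins of a nest $N$ have score $d\,2^{\alpha_N}\le z$.
- The arms of $B$ have score $1$, and all remaining arms have score $z$.

Given $S$, call $N_{uj}$ *intact* if $S\cap N_{uj}$ is its twin pair. Call it *broken* if $S\cap N_{uj}$ is any other nonempty set. The twins of an intact nest have effective score $d$, whether or not the nest is special.

**The regret of a subset.** Let $S_\omega$ consist of $B$ and the twins of the nests $N_{u,\max\{\omega_u,1\}}$. By Lemma A.1, $\lambda:=U(S_\omega)$ lies in $[\lambda_0,1]$. Put
$$f=d\big(\lambda-(d2^\alpha)^{1/\gamma}\big)\in[c,\,g_\lambda(d)].$$
The contributions to $F_\lambda(S)-lf=\sum_{i\in S}\big(w_i(S)(\lambda-v_i)-f\big)$ are as follows.

- An arm of $B$ contributes $\lambda-1-f\le-c$.
- An arm of score $z$ contributes at least $g_\lambda(z)-g_\lambda(d)-C\alpha\ge c$.
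- An intact ordinary nest contributes $0$. An intact special nest contributes $-\delta$, where $\delta=2d\big((d2^{\alpha+\varepsilon})^{1/\gamma}-(d2^\alpha)^{1/\gamma}\big)\asymp\varepsilon$.
- A broken nest contributes at least $c\alpha$. If it offers a lone twin, its contribution is at least $g_\lambda(d2^{\alpha_N})-g_\lambda(d)\ge c\alpha$. Otherwise it offers an arm of score $z$, which outweighs the $O(\alpha)$ contribution of its twins.

Let $x(S)$ be the number of special nests that are not intact, and let $y(S)$ be the number of broken nests. Comparing with $F_\lambda(S_\omega)=0$ gives
$$l\,r(S)\ge c\big(|B\setminus S|+\varepsilon\,x(S)+\alpha\,y(S)\big).\tag{8}$$

**Averaging.** Draw the $\omega_u$ independently, with $\mathbb P(\omega_u=0)=1/2$ and $\mathbb P(\omega_u=j)=1/(2M)$ for $j\in[M]$. Let $\bar R$ be the average regret of an algorithm. Suppose that $\bar R\le c_1\min\{T,\alpha n/\varepsilon^2\}$ for a small constant $c_1$.

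Let $X_{uj}$ and $Y_{uj}$ count the rounds in which $N_{uj}$ is intact and broken, respectively. A subset $S$ has at most $k+|B\setminus S|/2$ intact nests. Hence (8) and $l\le32sk$ yield
$$\sum_{u,j}\mathbb EX_{uj}\le kT+Cl\bar R\le2kT,\qquad \sum_{u,j}\mathbb EY_{uj}\le Cl\bar R/\alpha.$$

Write $\mathbb P_{uj}$ for the law of the history given $\omega_u=j$. For nonnegative variables, $\mathbb E_{u0}\le2\mathbb E$. So the average of $\mathbb E_{u0}X_{uj}$ over $(u,j)\in[k]\times[M]$ is at most $4T/M\le T/4$.

Changing $\omega_u$ from $0$ to $j$ alters effective scores only when $N_{uj}$ is broken, and then only by $O(\varepsilon)$ within that nest. Lemma A.2(i), the chain rule and the joint convexity of the divergence give
$$\mathrm{KL}(\mathbb P_{u0},\mathbb P_{uj})\le C\varepsilon^2\,\mathbb E_{u0}Y_{uj}/l.$$
The average of these divergences is at most $C\varepsilon^2\bar R/(\alpha kM)\le1/8$. By the inequalities of Pinsker and Jensen, the average of $\mathbb E_{uj}X_{uj}$ is therefore at most $T/2$. Consequently,
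$$\mathbb E\sum_{t\le T}x(S_t)=\frac1{2M}\sum_{u,j}\big(T-\mathbb E_{uj}X_{uj}\big)\ge\frac{kT}4,$$
and (8) gives $\bar R\ge c\varepsilon T$.

Whether or not the supposition holds, we thus have $\bar R\ge c\min\{\varepsilon T,\alpha n/\varepsilon^2\}$. Choose $\varepsilon=\min\{\alpha,(\alpha n/T)^{1/3}\}$. ∎

*Proof of Theorem 4.2.* The term $\sqrt{nT}$ is Theorem 4.1 of Bengs and Hüllermeier (2020), in the worst-case form that its proof establishes. It states that for $l\le n/4$ and $T\ge n$, every algorithm has regret at least $c\sqrt{nT}$ on some PL instance with scores in $[1/2,1]$.

Now let $\rho>0$. Lemma A.3 applies with $k=\lceil l/(32s)\rceil$. Indeed, if $k=1$, there are two further nests, and if $k\ge2$, any $k$ nests contain at most $l/16$ arms. This proves (ii).

An algorithm either has regret above $T^{2/3}$ on some PL instance, or satisfies the hypothesis of (ii) with $R_0=T^{2/3}$. Thus $\mathcal R^*(T)\ge c\min\{\rho T,T^{2/3}\}$. This gives (i) for $n<32s$. For $n\ge32s$, combine it with Lemma A.4. ∎

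*Proof of Theorem 4.1.* Here constants may depend on everything except $T$. In the degenerate cases, we give two instances that have identical choice probabilities on every subset and no common optimal subset. The two regrets of any algorithm then sum to $\Omega(T)$.

*Case 1: one nest.* Fix a vector $x$ with $l-1$ entries equal to $1$, one entry $a$, one entry $d$, and all other entries $z$. Let $\theta_i=x_i^{1-\alpha}$. For every $\alpha$, the choice probabilities are proportional to $x_i$, while the utilities are $x_i^t$ with $t=(1-\alpha)/\gamma$.

Apply Lemma A.1 with $\gamma/(1-\rho/2)$ in place of $\gamma$. It provides an $a$ for which exactly two subsets are optimal at $\alpha=\rho/2$, namely the $l-1$ best arms together with either $a$ or $d$. The ratio of their values of $1-U$ is a constant times $(1-a^t)/(1-d^t)$. This ratio is strictly increasing in $t$, because $\partial_t\log(1-e^{-ut})=u/(e^{ut}-1)$ is strictly decreasing in $u>0$. Values of $\alpha$ slightly above and slightly below $\rho/2$ therefore have different unique optimal subsets.

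*Case 2: two nests $N,N'$, degenerate.* Let the scores be constant on each nest, with log-ratio $x$, and let $\alpha,\alpha'$ be the correlation parameters. Write $p=|S\cap N|$. If $p\in\{0,l\}$, the choice is uniform. Otherwise its law is determined by
$$x-\alpha\log p+\alpha'\log(l-p).\tag{9}$$

The feasible values of $p$ in $[1,l-1]$ are consecutive, and their number is the left side of (4). So there are at most two. The corresponding vectors $(-\log p,\log(l-p))$ are linearly independent. For one value this follows from $l\ge3$. For two values $p,p+1$, it follows from
$$\log(p+1)\log(l-p)>\log p\,\log(l-p-1).$$
Hence there is a $u\in\mathbb R^2$ for which (9) takes the same values in the two instances $x=\pm\varepsilon$, $(\alpha,\alpha')=(\rho/2,\rho/2)\pm\varepsilon u$. Both are admissible for small $\varepsilon$.

In one instance the optimal subsets maximize the probability of a choice from $N$, and in the other they minimize it. This probability is strictly increasing in $p$, and $p$ takes at least two values because $l<n$. So no subset is optimal in both instances.

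*Case 3: nondegenerate, $l\ge3$.* Some nest of size at least two has at least two arms outside it. Apply Lemma A.3 with $k=1$ and $R_0=T^{2/3}$.

*Case 4: nondegenerate, $l=2$.* Let arms 1 and 2 lie in a nest $N$ that does not contain arm 3. Let $\alpha_N=\alpha$, and set all other correlation parameters to $0$. Give arms $1,2,3$ the scores $1,x^{1-\alpha},d$, and give all other arms the score $z$. The choice probabilities on $\{1,2\}$ and $\{1,3\}$ do not depend on $\alpha$, and
$$1-U(\{1,2\})=G(x,\alpha):=\frac{x\,(1-x^{(1-\alpha)/\gamma})}{1+x},\qquad 1-U(\{1,3\})=G(d,0).$$

At $(x,\alpha)=(d,0)$, Lemma A.1 with $\lambda=1-G(d,0)$ shows that exactly these two pairs are optimal. At that point, $\partial_xG=g_\lambda'(d)/(1+d)>0$ and $\partial_\alpha G<0$. Put $x=d-\varepsilon\,\partial_\alpha G/(2\partial_xG)$, and compare $\alpha=0$ with $\alpha=\varepsilon$.

For small $\varepsilon$, the pair $\{1,2\}$ has regret at least $c\varepsilon$ in the first instance, and so does $\{1,3\}$ in the second. Every other pair has regret at least $c$ in both instances and divergence $O(\varepsilon^2)$. Lemma A.2(ii) with $\varepsilon\asymp T^{-1/3}$ completes the proof. ∎

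## B Proof of Theorem 5.1

### B.1 Notation and relevant terms

**Batches.** After Step 1, put
$$b_1=\max\{1,\lfloor h/(3s)\rfloor\},\qquad b_2=\max\{1,\lfloor\rho h/(3s)\rfloor\}.$$
Lemma B.2 below provides experiments of two types, which are used as follows.

- If $|A|\ge3s$, the open nests are treated in batches of $b_1$ by experiments of type (ii). Otherwise they are treated one at a time by type (i).
- The nest of $o$, if relevant, is treated alone by type (i).
- The closed nests are treated in batches of $b_2$ by type (i).

A final batch may be smaller. For irrelevant nests, put $\hat\alpha_N=0$.

**The estimate $\hat U$.** Let $N(i)$ be the nest of $i$. For $i\in K\cup A$, take a subset containing $i$ from the cover of Step 3. From its frequencies, compute
$$\hat w_i=\frac{\hat q_i}{\hat q_o}\,\hat\sigma_o^{\,\hat\alpha_{N(o)}},\qquad \hat\theta_i=\hat w_i\,\hat\sigma_i^{-\hat\alpha_{N(i)}}.$$
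For $S\in\mathcal S$, let $\hat w_i(S)=\hat w_i$ if $N(i)$ is closed. Otherwise compute $\hat w_i(S)$ from $\hat\theta$ and $\hat\alpha$ by (1). Then
$$\hat U(S)=\frac{\sum_{i\in S}\hat w_i(S)\,\hat\theta_i^{1/\gamma}}{\sum_{i\in S}\hat w_i(S)}.$$

**The good event.** Regret is nonnegative, so we may analyze a run that completes all its exploration and then offers its final subset for $T$ more rounds. Let $\mathcal E$ be the event that $|\hat q_i/q_i-1|\le\varepsilon$ for every arm of every probe, where $\varepsilon$ is the accuracy of that probe. There are $O(nL)$ probes. By (2) and the Chernoff bound, $\mathbb P(\mathcal E^c)\le1/T$ if $C_0$ is large. Step 4 contains no probes.

### B.2 Outline of the proof

The first lemma controls the elimination stage.

**Lemma B.1.** *On $\mathcal E$, Step 1 incurs regret $O(\sqrt{nTL})$. At its end, $S^*\in\mathcal S$, and $r(S)\le Ch\varepsilon_*/l$ for all $S\in\mathcal S$.*

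The second lemma shows that experiments can be placed inside $\mathcal S$ or close to it.

**Lemma B.2.** *Let $h\ge1$, and consider a batch of $b\le b_1$ relevant nests.*

*(i) There is an experiment whose two subsets each differ from a member of $\mathcal S$ by at most $3b+1$ exchanges.*

*(ii) If $|A|\ge3s$ and the nests are open, there is an experiment whose two subsets belong to $\mathcal S$.*

The last two lemmas bound the cost and the error of calibration.

**Lemma B.3.** *If $\eta<\rho$, then on $\mathcal E$, Steps 3 and 4 incur regret $O((1+\rho n)L/\eta^2)$.*

**Lemma B.4.** *If $\eta<\rho$, then conditionally on any history up to the end of Step 3 on which $\mathcal E$ holds,*
$$\mathbb E\max_{S\in\mathcal S}\big|\hat U(S)-U(S)/v_o\big|\le C\eta.$$

**Conclusion: Proof of Theorem 5.1.** The event $\mathcal E^c$ contributes at most $1$ to the regret of the actual run. If Step 1 ends with $h=0$, then on $\mathcal E$ the remaining subset is $S^*$. Otherwise, if $\eta\ge\rho$, Lemma B.1 bounds the regret by
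$$O(\sqrt{nTL}+T\varepsilon_*)=O(\sqrt{nTL}+\rho T).$$
If $\eta<\rho$, the final subset has expected regret $O(\eta)$ per round, by Lemma B.4 and $S^*\in\mathcal S$. The cost in Lemma B.3 is $O(T\eta)$ by the choice of $\eta$. In all cases the regret is $O(\sqrt{nTL}+T\min\{\rho,\eta\})$. ∎

### B.3 Proofs of the core lemmas

*Proof of Lemma B.1.* Let $\lambda=U(S^*)$ and $g_i=g_\lambda(\theta_i)$. We show by induction that after the phase with accuracy $\varepsilon$,
$$S^*\in\mathcal S\qquad\text{and}\qquad|g_i-g_j|\le C\varepsilon\ \text{ for all }i,j\in A.\tag{10}$$
This holds initially with $\varepsilon=1$.

In a phase with accuracy $\varepsilon\ge\rho$, the event $\mathcal E$ and (2) give $\hat\theta_i=\theta_i/\theta_o+O(\varepsilon)$. Since $S^*\in\mathcal S$, they also give $\hat\lambda=\lambda/v_o+O(\varepsilon)$. Hence
$$\hat g_i=\frac{g_i}{\theta_ov_o}+O(\varepsilon),$$
with a constant that does not depend on $C_1$.

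If $C_1$ is large, there are no active arms $i\notin S^*$ and $j\in S^*$ with $\hat g_i<\hat g_j-C_1\varepsilon$. Indeed, by (3), exchanging them would make $F_\lambda$ negative, contradicting the optimality of $S^*$.

The set $S^*$ has exactly $k$ active arms. One of them has $\hat g_j\ge\tau$, so every newly accepted arm lies in $S^*$. If a discarded arm lay in $S^*$, some active arm with $\hat g_i\le\tau$ would lie outside $S^*$, which is also impossible. The arms that remain active satisfy $|\hat g_i-\tau|\le C_1\varepsilon$. This proves (10).

Every $S\in\mathcal S$ arises from $S^*$ by at most $h$ exchanges of active arms. By (3) and (10), $r(S)\le Ch\varepsilon/l$. A phase with accuracy $\varepsilon$ starts with this bound for $2\varepsilon$, so it costs
$$O\Big(\frac{|A|}k\cdot\frac{lL}{\varepsilon^2}\cdot\frac{h\varepsilon}l\Big)=O(nL/\varepsilon).$$
These costs sum to $O(nL/\varepsilon_*)=O(\sqrt{nTL})$. At the end of Step 1, either $h=0$ or (10) holds with some $\varepsilon<2\varepsilon_*$. ∎

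*Proof of Lemma B.2.* Note that $h\le\min\{l,n-l\}$, and that $3bs\le h$ whenever $b\ge2$.

(i) If $b=1$, the four prescribed arms exist because there are at least three nests, and $4\le l+1\le n$. If $b\ge2$, any $b+1$ nests contain at most $2bs$ arms. So $j$ and $J$ exist, and $3b+1\le l+b\le n$.

Complete the $3b+1$ prescribed arms to $V$, using arms of a fixed $S\in\mathcal S$ as far as possible. Then $|V\cap S|\ge l-2b-1$. Hence $S'$ and $S''$ each share at least $l-3b-1$ arms with $S$.

(ii) Let $j=o$, and choose each $i_t'$ in $A$. Choose $i_t$ in $K$ if $K$ meets $N_t$. Otherwise choose it in $A$, which relevance permits. Since $|A|\ge3bs$, we can choose $J\subseteq A$.

It suffices to complete these arms to a set $V$ with $K\subseteq V\subseteq K\cup A$. Such a set has $k+b$ active arms, and $k+b\le|A|$ because $b\le h$. So we only need to check that at most $k+b$ of the prescribed arms are active.

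For $b\ge2$, this follows from $2b+1\le k$. For $b=1$, their number is $2+\mathbf 1\{i_1\in A\}+\mathbf 1\{o\in A\}$. If $o\in A$, then $k=l\ge3$. If $i_1\in A$, then relevance implies $k\ge2$. In every case the number is at most $k+1$. ∎

*Proof of Lemma B.3.* From $\eta<\rho$ we get $\rho^2>nL/T$, so $\varepsilon_*=\rho$. By Lemma B.1, a probe of a member of $\mathcal S$ costs $O(h\rho L/\eta^2)$. The cover and the experiments of type (ii) use $O(|A|/h)$ such probes. Together they cost $O(\rho nL/\eta^2)$.

By (3), the subsets of an experiment of type (i) for $b$ nests have regret $O((b+\rho h)/l)$. Step 3 runs at most $3s$ such experiments, each with $b=1$. They cost $O((1+\rho n)L/\eta^2)$.

There are at most $l$ closed nests, so Step 4 runs $O(l/b_2)$ experiments. Each lasts $2m$ rounds with regret $O(b_2/l)$ per round, since $\rho h=O(b_2)$. Their total cost is $O(m)$. ∎

*Proof of Lemma B.4.* Rescale the scores so that $\theta_o=1$. This replaces $U$ by $U/v_o$ and keeps all scores of constant order.

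Since $\Psi$ is Lipschitz, $\hat\alpha_N=\alpha_N+O(\eta)$ for every nest treated in Step 3. In an irrelevant nest, all shares equal $1$ throughout $\mathcal S$, so $\alpha_N$ plays no role. By (1), we get $\hat w_i(S)=w_i(S)+O(\eta)$ for all $i\in S\in\mathcal S$. For arms outside the closed nests, we also get $\hat\theta_i=\theta_i+O(\eta)$. All these estimates are of constant order.

A closed nest $N$ meets every $S\in\mathcal S$ in $K\cap N$, so its values $w_i$ and $\sigma_i$ do not depend on $S$. Define
$$\phi_N(a)=\sum_{i\in K\cap N}w_i^{1+1/\gamma}\sigma_i^{-a/\gamma}.$$
The nest contributes $\phi_N(\alpha_N)$ to $\sum_{i\in S}w_iv_i$. Since $\Psi$ is bounded, it contributes $\phi_N(\hat\alpha_N)+O(\eta)$ to the numerator of $\hat U$. Therefore
$$\max_{S\in\mathcal S}|\hat U(S)-U(S)|\le C\Big(\eta+\frac{|\Xi|}l\Big),\qquad \Xi=\sum_{N\text{ closed}}\big(\phi_N(\hat\alpha_N)-\phi_N(\alpha_N)\big).$$

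In Step 4, each vector $\hat x$ is unbiased, and (2) gives $\mathbb E\|\hat x-x\|^2\le Cl/m$. The function $\phi_N\circ\Psi$ has bounded first and second derivatives. By Taylor's theorem, each summand of $\Xi$ has mean $O(l/m)$ and second moment $O(l/m)$. Since $\eta<\rho$,
$$|\mathbb E\,\Xi|\le\frac{Cl^2}m\le\frac{Cl^2\eta^2}{\rho n}\le Cl\eta.$$
Different batches are independent, and $b_2\le1+\rho n$, so
$$\operatorname{Var}\Xi\le C\,\frac l{b_2}\cdot b_2^2\cdot\frac lm\le Cl^2\eta^2.$$
Hence $\mathbb E|\Xi|\le Cl\eta$. ∎

## C Proof of Theorem 5.2

Here constants may depend on everything except $T$ and the instances. Write $q$ for the vector of all choice probabilities of an instance. Its entries are bounded away from zero.

**Lemma C.1.** *If $(\mathcal N,l)$ is not degenerate, any two instances satisfy $\|v-v'\|_\infty\le C\|q-q'\|_\infty$.*

*Proof.* Since the largest score is $1$, it suffices to control the score ratios. If $l=2$, then $\theta_i/\theta_j=q_i/q_j$ on every pair from different nests, and such pairs connect all arms.

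Now let $l\ge3$. By (1), for $i,j\in S$,
$$\log\frac{q_i(S)}{q_j(S)}=\log\frac{\theta_i}{\theta_j}+\alpha_{N(i)}\log\sigma_i(S)-\alpha_{N(j)}\log\sigma_j(S).\tag{11}$$
So it suffices to show $|\alpha_N-\alpha_N'|\le C\|q-q'\|_\infty$ for every nest with at least two arms. With three or more nests, this follows from (5) with $b=1$.

Suppose that there are two nests, $N_1$ and $N_2$. By nondegeneracy, $|S\cap N_1|$ can take three consecutive values $p,p+1,p+2$ in $[1,l-1]$. Order each nest by decreasing score in the first instance, and let $i\in N_1$ and $j\in N_2$ be the top arms. For $t=0,1,2$, let $S^t$ consist of the top $p+t$ arms of $N_1$ and the top $l-p-t$ arms of $N_2$. Put $x_t=-\log\sigma_i(S^t)$ and $y_t=-\log\sigma_j(S^t)$.

The logarithms of the partial sums of a positive nonincreasing sequence have strictly decreasing positive increments. Hence
$$x_1-x_0>x_2-x_1>0,\qquad y_1-y_2>y_0-y_1>0.$$
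Equation (11) for $S^0,S^1,S^2$ is a linear system in $(\log(\theta_i/\theta_j),\alpha_{N_1},\alpha_{N_2})$ with determinant
$$(x_1-x_0)(y_1-y_2)-(x_2-x_1)(y_0-y_1)>0.$$
The instances compatible with a given order form a compact set, so the inverse matrix is uniformly bounded. The parameters of the second instance are bounded and satisfy the same system up to an error $O(\|q-q'\|_\infty)$. The claim follows. ∎

*Proof of Theorem 5.2.* Exploration costs $O(T^{2/3})$ and yields $\mathbb E\|\hat q-q\|_\infty=O(T^{-1/3})$. The fitted instance satisfies $\|q'-q\|_\infty\le2\|\hat q-q\|_\infty$. By Lemma C.1,
$$\mathbb E\max_S|U'(S)-U(S)|=O(T^{-1/3}).$$
The subset to which the algorithm commits therefore has expected regret $O(T^{-1/3})$ per round. ∎
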